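# On the acceleration of conjugate gradient algorithms for tame nonconvex functions

Claude

*Autonomous unpublished manuscript*

We study the Wolfe–Lemaréchal conjugate gradient algorithm with inexact line searches, a steepest descent safeguard and a new restart rule. The objective need not be convex. It is bounded below, has a Lipschitz gradient on the initial level set, and belongs to a tame family, such as the semialgebraic functions of bounded dimension and description. If $Q=O(\varepsilon^{-2})$ is the steepest descent bound for reaching gradient norm $\varepsilon$, the algorithm needs only $Q^{1/2+o(1)}$ iterations. The $o(1)$ term depends on the family, and hence on the dimension. If the level set is bounded, the iterates converge. At a limit with Łojasiewicz exponent $\theta>1/2$ the error in the objective is at most $k^{-2/(2\theta-1)+o(1)}$, essentially the square of the classical bound. The algorithm uses no constant of the problem. Hölder continuous gradients are also covered.

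## 1. Introduction

Our subject is the speed of conjugate gradient algorithms for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Throughout, $f\in C^1$ is bounded below, $x_0$ is the starting point, and there are $H>0$ and $\nu\in(0,1]$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le H\|x-y\|^\nu\qquad\text{for all } x,y\in S=\{z: f(z)\le f(x_0)\}. \tag{1.2}$$

In this introduction we take $\nu=1$.

Wolfe (1975) and Lemaréchal (1975) proposed the directions

$$d_k=-Nr\{\nabla f(x_k),-d_{k-1}\}, \tag{1.3}$$

where $Nr\{a,b\}$ is the shortest vector in the segment $[a,b]$. Pytlak (1994) showed that with exact line searches (1.3) is the Fletcher–Reeves algorithm. He also obtained a globally convergent Polak–Ribière counterpart; see Dai and Yuan (1999) for further results. For (1.3) itself he noted that convergence is secured by restarting when $\|d_k\|$ falls below a threshold. These results say little about whether conjugacy gains anything over steepest descent when $f$ is not quadratic. Das Gupta *et al.* (2023) give strongly convex examples on which the classical formulae gain nothing. Karimi and Vavasis (2024) obtain acceleration for convex functions by combining conjugate gradients with Nesterov's method.

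There are two standard ways of measuring a gain.

The first is the number of iterations needed to reach $\|\nabla f\|\le\varepsilon$ when $f$ can decrease by at most $\Delta$. Steepest descent needs $O(H\Delta/\varepsilon^2)$, which is optimal when the dimension is unrestricted (Carmon *et al.* (2020)). With Lipschitz second or third derivatives, first-order methods attain $\varepsilon^{-7/4}$ or $\varepsilon^{-5/3}$ up to logarithms (Carmon *et al.* (2017), Xiong *et al.* (2026)). For convex functions the optimal order is $\sqrt{H\Delta}/\varepsilon$ (Kim and Fessler (2021), Carmon *et al.* (2021)).

The second is the rate of convergence to a stationary point $\bar x$ at which the Łojasiewicz inequality holds:

$$(f(x)-f(\bar x))^\theta\le C\|\nabla f(x)\|\qquad\text{for all $x$ near $\bar x$ with } f(x)>f(\bar x). \tag{1.4}$$

Analytic and semialgebraic functions satisfy (1.4) with some $\theta\in(0,1)$. For $\theta>1/2$ the general theory of descent methods gives $f(x_k)-f(\bar x)=O(k^{-1/(2\theta-1)})$ (Attouch and Bolte (2009), Frankel *et al.* (2015)). For convex functions, restarted accelerated methods square this bound (Nemirovskii and Nesterov (1985), Roulet and d'Aspremont (2020)). Acceleration is also known under star-convexity and aiming conditions (Hinder *et al.* (2020), Hermant (2026)), and locally for $C^2$ functions with $\theta=1/2$ (Feng and Yuan (2026)). The inequality alone does not suffice: for $\theta=1/2$ and unrestricted dimension, steepest descent is optimal (Yue *et al.* (2023)).

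This leads to two questions. Can a conjugate gradient algorithm attain the convex exponents on every analytic or semialgebraic function? Can it do so without knowing $H$, $\theta$ or the limiting value of $f$?

We answer both affirmatively, up to subpolynomial factors. We keep the rule (1.3) and Pytlak's line search conditions, add a steepest descent safeguard, and vary the restart threshold according to the ruler sequence $1,2,1,3,1,2,1,4,\dots$. Let $Q$, a constant multiple of $H\Delta/\varepsilon^2$, be the steepest descent bound. If $f$ belongs to a tame family, as defined in Section 3, the algorithm reaches $\|\nabla f\|\le\varepsilon$ within

$$Q^{1/2}\exp\big(C\log^{2/3}(2+Q)\big)$$

iterations. If $S$ is also bounded and $\varepsilon$ is halved repeatedly, the iterates converge to a stationary point $\bar x$. When (1.4) holds there with $\theta>1/2$,

$$f(x_k)-f(\bar x)\le k^{-2/(2\theta-1)+o(1)}.$$

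The limit may be degenerate, non-isolated or a saddle point. In particular, the error is $o(k^{-2})$ for every real analytic function with bounded level set.

The constant $C$ depends only on the family and the line search parameters. For polynomials it depends on the dimension and the degree, but not on the coefficients or the starting point. We give no estimate of it, and it may be large. The results concern one simple algorithm which stores a few vectors. They do not determine the oracle complexity of a fixed family: a polynomial of known degree, for example, can be recovered by interpolation.

Section 2 states the algorithm for general thresholds and analyses the iterations between two restarts. Section 3 proves the geometric facts that we need. Section 4 specifies the thresholds and contains the main theorems. Section 5 gives a test problem on which at least a constant times $Q^{1/3}$ iterations can be needed.

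We write $g_k=\nabla f(x_k)$ and $f_k=f(x_k)$. Norms and scalar products are Euclidean, and $\log$ is the natural logarithm.

## 2. A general algorithm

Fix $0<\mu<\eta<1$. A *search from $z$ along $d$* returns any point $z+\alpha d$, with $\alpha\ge0$, such that

$$f(z+\alpha d)-f(z)\le-\mu\alpha\|d\|^2, \tag{2.1}$$

$$\langle\nabla f(z+\alpha d),d\rangle\ge-\eta\|d\|^2. \tag{2.2}$$

These are the conditions that Pytlak (1994) took from nondifferentiable optimization (see Mifflin (1977)), except that we allow $\alpha=0$. A suitable $\alpha$ always exists. Indeed, $f(z+\alpha d)+\mu\alpha\|d\|^2$ attains its minimum over $\alpha\ge0$, and any minimizer satisfies both conditions.

ALGORITHM  Parameters: $\mu$, $\eta$, $\varepsilon>0$, thresholds $\tau_1,\tau_2,\ldots\in(0,\varepsilon]$.
Data: $x_0$.

1. Set $k=0$ and $j=1$.
2. If $\|g_k\|\le\varepsilon$, STOP. Otherwise set $d_k=-g_k$.
3. Search from $x_k$ along $d_k$ to obtain $\hat x_k$, and from $x_k$ along $-g_k$ to obtain $z_k$.
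4. If $f(\hat x_k)\le f(z_k)$, set $x_{k+1}=\hat x_k$. Otherwise obtain $x_{k+1}$ by a search from $z_k$ along $d_k$.
5. Set $d_{k+1}=-Nr\{g_{k+1},-d_k\}$ and increase $k$ by one.
6. If $\|d_k\|>\tau_j$, go to Step 3. Otherwise increase $j$ by one and go to Step 2.

The iterations made with one value of $j$ form the $j$th *cycle*. Each iteration uses at most three searches.

REMARK  Suppose that $f$ is a strictly convex quadratic, $\mu\le1/2$, and the searches are exact. Then $\hat x_k$ minimizes $f$ over an affine Krylov space which contains $z_k$. The safeguard in Step 4 is never used, and each cycle is a run of the linear conjugate gradient algorithm.

Let $\Delta>0$ be any upper bound for the decreases $f_0-f_k$; for instance, $f_0-\inf f$ will do unless it is zero. Put

$$D=\mu\varepsilon\Big(\frac{(1-\eta)\varepsilon}{H}\Big)^{1/\nu},\qquad Q=\frac{\Delta}{D},\qquad q=\frac{2\nu}{1+3\nu}. \tag{2.3}$$

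For $\nu=1$ we have $Q=H\Delta/(\mu(1-\eta)\varepsilon^2)$ and $q=1/2$.

LEMMA 1  At every iteration, with $d_k$ the direction used in Step 3,

$$\langle g_{k+1},d_k\rangle\ge-\eta\|d_k\|^2, \tag{2.4}$$

$$f_k-f_{k+1}\ge\mu\|d_k\|\,\|x_{k+1}-x_k\|, \tag{2.5}$$

$$f_k-f_{k+1}\ge D\,(\|g_k\|/\varepsilon)^{1+1/\nu}. \tag{2.6}$$

In particular, each cycle decreases $f$ by at least $D$, and there are at most $Q$ cycles.

*Proof.* The point $x_{k+1}$ always comes from a search along $d_k$, which gives (2.4).

By (2.1), a search along $d$ decreases $f$ by at least $\mu\|d\|$ times the distance moved. Since $\|d_k\|\le\|g_k\|$, the triangle inequality gives (2.5).

Condition (2.2) for the search along $-g_k$ reads $\langle g_k-\nabla f(z_k),g_k\rangle\ge(1-\eta)\|g_k\|^2$. Hence $H\|z_k-x_k\|^\nu\ge(1-\eta)\|g_k\|$. Together with

$$f_k-f_{k+1}\ge f_k-f(z_k)\ge\mu\|g_k\|\,\|z_k-x_k\|,$$

this proves (2.6). Finally, every cycle begins with $\|g_k\|>\varepsilon$. □

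The next lemma bounds the length of a cycle. It rests on an inexact form of the identity $\|d_k\|^{-2}=\sum_{i\le k}\|g_i\|^{-2}$, which holds for (1.3) with exact searches. Kong and Lewis (2022, Lemma 4.2) give a related estimate for nonsmooth problems.

LEMMA 2  A cycle with threshold $\tau$ has at most $Q^q\,\varepsilon^2/((1-\eta)\tau)^2$ iterations.

*Proof.* Let $v\neq0$, $\langle g,v\rangle\le\eta\|v\|^2$ and $v_+=Nr\{g,v\}\ne0$. We claim that

$$\frac1{\|v_+\|^2}-\frac1{\|v\|^2}\ge\frac{(1-\eta)^2}{\|g\|^2}. \tag{2.7}$$

The norm of $v+\lambda(g-v)$ is least at $\lambda=(\|v\|^2-\langle g,v\rangle)/\|g-v\|^2>0$. If $\lambda\le1$, then

$$\|v\|^2-\|v_+\|^2=\frac{(\|v\|^2-\langle g,v\rangle)^2}{\|g-v\|^2}\ge\frac{(1-\eta)^2\|v\|^4}{\|g-v\|^2}$$

and

$$\|v_+\|^2\|g-v\|^2=\|v\|^2\|g\|^2-\langle g,v\rangle^2\le\|v\|^2\|g\|^2.$$

Dividing the first inequality by $\|v\|^2\|v_+\|^2$ and using the second gives (2.7). If $\lambda>1$, then $v_+=g$ and $\|g\|^2<\langle g,v\rangle\le\eta\|v\|^2$, so (2.7) holds again.

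Number the iterations of the cycle from $0$, and suppose that at least $m$ of them are made. Then $\|d_i\|>\tau$ for $i<m$. Put $t_i=\|g_i\|/\varepsilon$. From (2.4), (2.7) and (2.6),

$$\sum_{i<m}t_i^{-2}\le\Lambda:=\frac{\varepsilon^2}{(1-\eta)^2\tau^2},\qquad \sum_{i<m}t_i^{1+1/\nu}\le Q.$$

Since $(1+1/\nu)q=2(1-q)$ and $\Lambda\ge1$, Hölder's inequality yields

$$m=\sum_{i<m}\big(t_i^{1+1/\nu}\big)^q\big(t_i^{-2}\big)^{1-q}\le Q^q\Lambda^{1-q}\le Q^q\Lambda.\qquad\square$$

Thus the Algorithm terminates, and a single cycle already has the desired cost. The difficulty is to show that there are few cycles.

For a convex function with minimizer $x^*$, the analysis would test gradients against the vectors $x-x^*$. We shall instead test them against Lipschitz vector fields. The end of a cycle shows that no good field exists, and the following theorem reduces this fact to a statement about boundedly many points.

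FINITENESS PRINCIPLE (Fefferman and Shvartsman (2018, Theorems 1.1 and 1.2))  There is $\gamma\ge1$, depending only on $n$, with the following property. Let $X$ be a metric space, let $L>0$, and for each $y\in X$ let $F(y)\subset\mathbb R^n$ be nonempty, compact and convex. If $F$ has an $L$-Lipschitz selection on every subset of $X$ with at most $2^n$ points, then it has a $\gamma L$-Lipschitz selection on $X$.

Put $N=2^n$ and fix an open set $\Omega\supset S$.

DEFINITION  Let $\delta,\sigma>0$. A point $x\in\Omega$ is *$(\delta,\sigma)$-blocked* if there are $y_1,\dots,y_N\in\Omega$ with

$$\|y_i-x\|\le\sigma/\delta,\qquad |f(y_i)-f(x)|\le\sigma, \tag{2.8}$$

for which the system

$$\langle\nabla f(y_i),u_i\rangle\ge1,\qquad \|u_i\|\le\frac1\delta,\qquad \|u_i-u_{i'}\|\le\frac{\|y_i-y_{i'}\|}{\sigma}\qquad(1\le i,i'\le N) \tag{2.9}$$

has no solution $u_1,\dots,u_N\in\mathbb R^n$.

Increasing $\sigma$ relaxes (2.8) and tightens (2.9). A blocked point therefore stays blocked when $\sigma$ increases.

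LEMMA 3  Consider consecutive cycles whose smallest threshold is $\tau$ and whose total decrease is $s$. Any two of their iterates, including the first and the last, are within distance $s/(\mu\tau)$ of each other. Each of these iterates is $(3\tau,As)$-blocked, where $A=3\gamma/\mu$.

*Proof.* Every direction used in these cycles has norm greater than $\tau$. Summing (2.5) gives the first assertion.

Choose among these cycles one with threshold $\tau$, and renumber its iterates as $x_0,\dots,x_m$. Put $v_i=-d_i$, where $d_m$ is the vector computed in Step 5 before the restart. Thus $\|v_m\|\le\tau$.

Suppose that an iterate $x$ of the given cycles is not $(3\tau,As)$-blocked. All points of $X=\{x_0,\dots,x_m\}$ satisfy (2.8) with $\delta=3\tau$ and $\sigma=As$. Hence (2.9) is solvable for every $N$-tuple from $X$, repetitions allowed. Apply the finiteness principle to

$$F(y)=\{u:\ \langle\nabla f(y),u\rangle\ge1,\ \|u\|\le1/(3\tau)\}.$$

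We obtain a selection $W$ on $X$ with Lipschitz constant at most $\gamma/(As)=\mu/(3s)$.

Let $P_i=\langle v_i,W(x_i)\rangle$. Then $P_0\ge1$, and (2.5) gives

$$\langle v_i,W(x_{i+1})\rangle\ge P_i-\frac{\mu}{3s}\|v_i\|\,\|x_{i+1}-x_i\|\ge P_i-\frac{f_i-f_{i+1}}{3s}.$$

Also $\langle g_{i+1},W(x_{i+1})\rangle\ge1$, and $v_{i+1}$ is a convex combination of $v_i$ and $g_{i+1}$. By induction,

$$P_i\ge1-\frac{f_0-f_i}{3s}\ge\frac23.$$

But $P_m\le\|v_m\|/(3\tau)\le1/3$, a contradiction. □

## 3. Blocked points of tame functions

Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take this to mean semialgebraic, or globally subanalytic. The latter class contains the restriction of every real analytic function on $\mathbb R^n$ to a ball.

A *tame family* $\mathscr F$ is a definable real function $\Phi(a,x)$ such that, for each parameter $a\in\mathbb R^p$, the function $\Phi(a,\cdot)$ has an open domain $\Omega_a\subset\mathbb R^n$ and is $C^1$ there. We say that $f$ *belongs to* $\mathscr F$ if, for some $a$, we have $S\subset\Omega_a$ and $f=\Phi(a,\cdot)$ on $\Omega_a$. We then take $\Omega=\Omega_a$ in the definition of blocked points. Two examples are:

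- all $C^1$ semialgebraic functions on $\mathbb R^n$ whose graphs are described by a bounded number of polynomials of bounded degree;
- a single real analytic function with $S$ bounded, restricted to an open ball containing $S$.

We use the following standard facts (van den Dries (1998)).

- First-order formulae in definable data define definable sets. In particular, being blocked is a definable condition on $(a,x,\delta,\sigma)$.
- In a definable family of subsets of $\mathbb R$, each member is a union of boundedly many points and intervals.
- In a definable family of functions of one variable, each member is $C^1$ and monotone between boundedly many points.
- A point can be chosen definably from each nonempty member of a definable family of sets.

We also need the following theorem. Its subanalytic case is due to Parusiński (1994) and Lion and Rolin (1997).

PREPARATION THEOREM (van den Dries and Speissegger (2002))  Let $h:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. Then $\mathbb R^{p+1}$ is covered by finitely many definable sets, on each of which

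$$h(a,t)=b(a)\,|t-\zeta(a)|^{r}\,U(a,t),\qquad t\ne\zeta(a),\qquad |U(a,t)-1|<\tfrac12.$$

Here $r\in\mathbb R$ and the definable functions $b,\zeta,U$ depend on the set.

LEMMA 4  Let $h:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. There is $C_0\ge1$ such that for every $a$ there is a set $E_a\subset\mathbb R$ of at most $C_0$ points with the following property. Let $I$ be a compact interval with $\operatorname{dist}(I,E_a)\ge|I|>0$. Then $h(a,\cdot)$ is $C^1$ and monotone on $I$. It either vanishes on $I$, or has constant nonzero sign there and satisfies

$$\max_I|h(a,\cdot)|\le C_0\min_I|h(a,\cdot)|.$$

*Proof.* Put into $E_a$ the boundary points of the fibres over $a$ of the sets in the preparation theorem, and the numbers $\zeta(a)$. Add the points needed to make $h(a,\cdot)$ piecewise $C^1$ and monotone. The size of $E_a$ is bounded independently of $a$.

The interval $I$ lies in one of the fibres. On $I$, the quantity $|t-\zeta(a)|$ varies by a factor of at most $2$, and $U$ by a factor of at most $3$. Only finitely many exponents $r$ occur, so the assertion follows. □

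The next lemma says that blocked points have few function values. It is modelled on the quantitative Sard theorem of Yomdin (1983) for points with small gradient. The device of differentiating along a definable curve is that of Kurdyka (1998); here it is applied to $N$ points at once. Lai and Song (2025) and Chzhen and Schechtman (2026) use the Lipschitz geometry of definable sets in a different way, to study the subgradient method.

LEMMA 5  For each tame family there is $C_1\ge1$ with the following property. Let $f$ belong to the family, and let $z\in\mathbb R^n$ and $R,\delta,\sigma>0$. Then

$$T=\{f(x):\ \|x-z\|\le R,\ x\text{ is }(\delta,\sigma)\text{-blocked}\}$$

is covered by at most $C_1$ intervals, each of length at most $C_1(\sigma+\delta R)$.

*Proof.* All constructions below are definable in the parameters $(a,z,R,\delta,\sigma)$, so the constants do not depend on these parameters. The set $T$ has boundedly many components. It remains to bound the length $\ell>0$ of a bounded interval contained in $T$.

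For $t\in T$ choose definably points $y_1(t),\dots,y_N(t)\in\Omega$ for which (2.9) has no solution and

$$\|y_i(t)-z\|\le R+\sigma/\delta,\qquad |f(y_i(t))-t|\le\sigma.$$

Consider the following scalar functions of $t$, extended by zero outside $T$: the coordinates of $y_i-z$, the coordinates of $y_i-y_{i'}$, and the functions $f(y_i(t))-t$. Their number depends only on $n$. Apply Lemma 4 to each. The union $E$ of the exceptional sets has at most $C'$ points, for some constant $C'$.

Our interval contains an open interval of length $\ell/(C'+1)$ which misses $E$. Let $I$ be the closed middle third of that interval, so that $\operatorname{dist}(I,E)\ge|I|$. Each of the functions $h$ either vanishes on $I$ or, being monotone, satisfies

$$\int_I\frac{|h'|}{|h|}\,dt\le\log C_0.$$

Adding these inequalities, we find a constant $C''$ and an interior point $t$ of $I$ at which $|h'(t)|\le C''|h(t)|/\ell$ for all the functions simultaneously. At this point

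$$\|y_i'\|\le\frac{C''(\sigma+\delta R)}{\delta\ell},\qquad \|y_i'-y_{i'}'\|\le\frac{C''}{\ell}\|y_i-y_{i'}\|,\qquad |\langle\nabla f(y_i),y_i'\rangle-1|\le\frac{C''\sigma}{\ell}.$$

If $\ell\ge2C''(\sigma+\delta R)$, the vectors $u_i=2y_i'$ solve (2.9), which is impossible. Hence $\ell<2C''(\sigma+\delta R)$. □

Lemmas 3 and 5 do not combine directly. With $\delta=3\tau$ and $R=s/(\mu\tau)$, the intervals in Lemma 5 may be longer than the whole decrease $s$. We need the iterates to be blocked for a much smaller $\delta$. The next lemma allows this, except near boundedly many values of $\delta$. These values play a role like that of the characteristic exponents of Kurdyka *et al.* (2000).

LEMMA 6  For each tame family there is $C_2\ge1$ with the following property. For every $f$ in the family and every $x\in\Omega$ there is a set $E(x)\subset\mathbb R$ of at most $C_2$ points such that, if $x$ is $(\delta,\sigma)$-blocked, $0<\delta'<\delta$ and

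$$[\log\delta'-1,\ \log\delta+1]\cap E(x)=\emptyset, \tag{3.1}$$

then $x$ is $(\delta',\,C_2(\delta/\delta')^{C_2}\sigma)$-blocked.

*Proof.* Let $h(t)$ be the infimum of those $\sigma'>0$ for which $x$ is $(t,\sigma')$-blocked. Put $h(t)=-1$ if there is no such $\sigma'$, or if $t\le0$. This function is definable in $(a,x,t)$. Apply Lemma 4 with parameters $(a,x)$, and let $E(x)$ consist of the logarithms of the positive exceptional points.

Divide $[\delta',\delta]$ into at most $1+3\log(\delta/\delta')$ consecutive intervals $[b,b']$ with $b<b'\le3b/2$. By (3.1), each exceptional point is either smaller than $\delta'/e$ or larger than $e\delta$. Its distance from $[b,b']$ is therefore at least $b/2\ge b'-b$. Lemma 4 thus applies on each of these intervals.

Since $0\le h(\delta)\le\sigma$, we obtain

$$0\le h(\delta')\le C_0^{\,1+3\log(\delta/\delta')}\sigma=C_0(\delta/\delta')^{3\log C_0}\sigma.$$

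The point $x$ is $(\delta',\sigma')$-blocked for every $\sigma'>h(\delta')$. Any $C_2>\max\{C_0,3\log C_0\}$ has the required property. □

## 4. The accelerated conjugate gradient algorithm

Let $r(j)$ be one plus the exponent of $2$ in the factorization of $j$. Thus $r(1),r(2),\dots$ is the ruler sequence $1,2,1,3,1,2,1,4,\dots$. From now on the thresholds are

$$\tau_j=\delta_{r(j)},\qquad\text{where}\quad \delta_l=\varepsilon\,e^{-\sqrt l}. \tag{4.1}$$

Luby *et al.* (1993) use a similar nested schedule for the running times of randomized algorithms. Here the schedule makes the thresholds range widely enough for most of them to avoid the exceptional values of Lemma 6. It also keeps them large enough for Lemma 2 to be useful.

THEOREM 1  Let $f$ be bounded below, satisfy (1.2) and belong to a tame family $\mathscr F$. The number $J$ of cycles made by the Algorithm with the thresholds (4.1) satisfies

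$$\log(J+1)\le C\log^{2/3}(2+Q),$$

where $C$ depends only on $\mathscr F$ and $\mu$.

*Proof.* Put $M=\lfloor\log_2(J+1)\rfloor$. Fix an integer $c$ with $2^c\ge16C_1$, and set

$$\omega=\frac1{24C_2},\qquad B=C_1\Big(1+\frac3\mu\Big),\qquad K=e^{\omega\sqrt M},\qquad w=\lceil M^{2/3}\rceil.$$

We may assume that $M$ exceeds a constant depending only on $\mathscr F$ and $\mu$, chosen so that

$$c\le w\le M/8,\qquad w+1+4\sqrt M\le\omega M,\qquad K\ge B^2,\qquad 8AC_2\,e^{(2C_2+1)\sqrt M}\le2^w. \tag{4.2}$$

Let $\xi_j$ be the starting point of the $j$th cycle, and let $\xi_{J+1}$ be the final point. For $1\le l\le M$, divide $\{1,\dots,2^M\}$ into consecutive *blocks of level $l$*, each with $2^l$ elements. For a block $I$ put

$$s(I)=f(\xi_{\min I})-f(\xi_{\max I}).$$

If $I$ has level $l$, the cycles leading from $\xi_{\min I}$ to $\xi_{\max I}$ have $r(j)\le l$, with equality for the middle one. Their smallest threshold is therefore $\delta_l$. Lemma 3 gives

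$$\|\xi_j-\xi_{\min I}\|\le\frac{s(I)}{\mu\delta_l},\qquad \xi_j\text{ is }(3\delta_l,As(I))\text{-blocked}\qquad(j\in I). \tag{4.3}$$

Choose $j$ uniformly at random from $\{1,\dots,2^M\}$. Let $I_l$ be the block of level $l$ containing $j$, and put $s_l=s(I_l)$. By Lemma 1,

$$D\le s_1\le s_2\le\dots\le s_M\le\Delta. \tag{4.4}$$

For each $l$ with $w<l\le M$ we consider three events.

*Event (a):* $s_{l-w}>8\cdot2^{-w}s_l$.

The block $I_l$ contains $2^w$ blocks of level $l-w$, and their decreases add up to at most $s_l$. Given $I_l$, each of them is equally likely to be $I_{l-w}$. By Markov's inequality, (a) has probability at most $1/8$.

*Event (b):* the interval $[\log(3\delta_l/K)-1,\ \log(3\delta_{l-w})+1]$ meets $E(\xi_j)$.

Fix $j$, and suppose that the intervals for two levels $l_1\le l_2$ contain the same point. Then $\sqrt{l_2-w}-\sqrt{l_1}\le\omega\sqrt M+2$, and hence

$$l_2-l_1\le w+2\omega M+4\sqrt M.$$

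By (4.2), each point of $E(\xi_j)$ accounts for at most $3\omega M$ levels. Thus, for every $j$, event (b) occurs for at most $3C_2\omega M=M/8$ levels.

*Event (c):* $\xi_j$ is $(3\delta_l/K,\ s_l/K)$-blocked, and $s_{l-c}>Bs_l/K$.

Condition on $I_l$, and apply Lemma 5 to the ball in (4.3). The values of $f$ at the $(3\delta_l/K,s_l/K)$-blocked points of this ball lie in at most $C_1$ intervals, each of length at most

$$C_1\Big(\frac{s_l}K+\frac{3\delta_l}{K}\cdot\frac{s_l}{\mu\delta_l}\Big)=\frac{Bs_l}{K}.$$

The $2^c$ blocks $I'\subset I_l$ of level $l-c$ have pairwise disjoint ranges $[f(\xi_{\max I'}),f(\xi_{\min I'})]$, of lengths $s(I')$. An interval of length at most $Bs_l/K$ meets at most two of the ranges that are longer than $Bs_l/K$. Hence (c) has probability at most $2C_12^{-c}\le1/8$.

Now suppose that none of the three events occurs at level $l$. By (4.3), $\xi_j$ is $(3\delta_{l-w},As_{l-w})$-blocked. Since (b) fails, Lemma 6 applies with $\delta=3\delta_{l-w}$ and $\delta'=3\delta_l/K$. Here $\delta/\delta'\le e^{2\sqrt M}$. Since (a) fails, (4.2) gives

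$$C_2(\delta/\delta')^{C_2}As_{l-w}\le8AC_2\,e^{2C_2\sqrt M}\,2^{-w}s_l\le s_l/K.$$

Thus $\xi_j$ is $(3\delta_l/K,s_l/K)$-blocked. Since (c) fails, it follows that

$$s_l\ge(K/B)\,s_{l-c}\ge K^{1/2}s_{l-c}. \tag{4.5}$$

The expected number of levels at which one of the events occurs is at most $3M/8$, and $w\le M/8$. So for some $j$ the inequality (4.5) holds at $M/2$ or more levels. At least $M/(2c)$ of these levels are congruent to each other modulo $c$. Multiplying the corresponding inequalities and using (4.4), we obtain

$$Q\ge\frac{s_M}{s_1}\ge K^{M/(4c)}=\exp\Big(\frac{\omega}{4c}M^{3/2}\Big).$$

Since $J+1<2^{M+1}$, the theorem follows. □

We can now prove the main result.

THEOREM 2  Let $f$ be bounded below, satisfy (1.2) and belong to a tame family $\mathscr F$. Let $Q$ and $q$ be given by (2.3). For every choice of steps satisfying (2.1)–(2.2), the Algorithm with the thresholds (4.1) stops at a point with $\|\nabla f\|\le\varepsilon$ after at most

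$$Q^{q}\exp\big(C\log^{2/3}(2+Q)\big) \tag{4.6}$$

iterations. Moreover,

$$\sum_k\|x_{k+1}-x_k\|\le\frac{\Delta}{\varepsilon}\exp\big(C\log^{1/3}(2+Q)\big). \tag{4.7}$$

The constant $C$ depends only on $\mathscr F$, $\mu$ and $\eta$.

*Proof.* Let $M$ be as in the preceding proof. There are fewer than $2^{M+1}$ cycles, and their thresholds are at least $\varepsilon e^{-\sqrt{M+1}}$. By Lemma 2 the number of iterations is at most

$$2^{M+1}e^{2\sqrt{M+1}}(1-\eta)^{-2}Q^q.$$

By (2.5) the sum in (4.7) is at most $\Delta e^{\sqrt{M+1}}/(\mu\varepsilon)$. Theorem 1 gives $M+1=O(\log^{2/3}(2+Q))$, and both assertions follow. □

To obtain convergence we halve the tolerance repeatedly. Assume $g_0\ne0$. The *Repeated Algorithm* runs the Algorithm, with the thresholds (4.1), for

$$\varepsilon_i=2^{-i}\|g_0\|,\qquad i=1,2,\dots.$$

Each run starts with $j=1$ at the point where the previous run stopped. The iterates of all runs are numbered consecutively. The only parameters are $\mu$ and $\eta$. If there are only finitely many iterates, the last one is stationary.

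THEOREM 3  Let $f$ satisfy (1.2) and belong to a tame family, and let $S$ be bounded. Suppose that the Repeated Algorithm generates an infinite sequence. Then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $x_k$ converges to a stationary point $\bar x$. Let $\theta\in(0,1)$ be any exponent for which (1.4) holds at $\bar x$.

(i) If $\theta>\nu/(1+\nu)$, then

$$f(x_k)-f(\bar x)\le k^{-\rho+o(1)},\qquad \|x_k-\bar x\|\le k^{-(1-\theta)\rho+o(1)},\qquad \rho=\frac{1+3\nu}{2\big((1+\nu)\theta-\nu\big)}.$$

(ii) If $\theta\le\nu/(1+\nu)$, then $f(x_k)$ and $x_k$ converge R-linearly.

*Proof.* The values $f_k$ decrease strictly to a limit $f_\infty$. Let $X_i$ be the point at which run $i$ stops, so that $\|\nabla f(X_i)\|\le\varepsilon_i$.

We use the gradient inequality of Kurdyka (1998), in its form for polynomially bounded structures. It gives $\theta_0\in(0,1)$ and $C$ such that $(f(x)-f_\infty)^{\theta_0}\le C\|\nabla f(x)\|$ whenever $x\in S$ and $f(x)-f_\infty$ is positive and small enough. In run $i$ we may therefore take

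$$\Delta_i=f(X_{i-1})-f_\infty=O(\varepsilon_i^{1/\theta_0}).$$

The corresponding number $Q_i$ satisfies $\log(2+Q_i)=O(i)$. The exponential factors in (4.6) and (4.7) are thus at most $2^{o(i)}$.

By (4.7), the length of run $i$ is at most $2^{-(1/\theta_0-1)i+o(i)}$. These bounds are summable, so $x_k$ converges to a point $\bar x$. Since $\nabla f(X_i)\to0$, this point is stationary.

For large $i$ we can now apply (1.4) at $X_{i-1}$. This gives

$$\Delta_i=O(\varepsilon_i^{1/\theta}),\qquad Q_i=O(\varepsilon_i^{-b}),\qquad b=1+\frac1\nu-\frac1\theta.$$

If $x_k$ is generated in run $i$, monotonicity and (4.7) yield

$$f(x_k)-f(\bar x)=O(2^{-i/\theta}),\qquad \|x_k-\bar x\|\le2^{-(1/\theta-1)i+o(i)}. \tag{4.8}$$

In case (i) we have $b>0$. Summing (4.6) over the first $i$ runs gives $k\le2^{qbi+o(i)}$. Since $1/(qb\theta)=\rho$, the assertion follows from (4.8).

In case (ii) the numbers $Q_i$ are bounded. Each run then has a bounded number of iterations, so $k=O(i)$, and (4.8) gives linear convergence. □

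For a Lipschitz gradient, $\rho=2/(2\theta-1)>2$. An exponent $\theta<1$ always exists, as the proof shows. Theorem 3 therefore gives

$$f(x_k)-f(\bar x)=o(k^{-2})$$

whenever $S$ is bounded and $f$ is real analytic, or is semialgebraic with a gradient that is Lipschitz on $S$.

In the linearly convergent case, acceleration appears in the dependence on the condition number.

THEOREM 4  Let $f$ be bounded below, satisfy (1.2) with $\nu=1$ and belong to a tame family $\mathscr F$. Suppose that for some $m>0$

$$\|\nabla f(x)\|^2\ge2m\,(f(x)-\inf f)\qquad\text{for all }x\in S,$$

and put $\kappa=H/m$. For every $i\ge1$, the Repeated Algorithm reaches a point with $\|\nabla f\|\le2^{-i}\|g_0\|$ within

$$i\,\sqrt\kappa\,\exp\big(C\log^{2/3}(2+\kappa)\big)$$

iterations, where $C$ depends only on $\mathscr F$, $\mu$ and $\eta$.

*Proof.* Run $i$ starts at a point with $\|\nabla f\|\le2\varepsilon_i$. We may therefore take $\Delta_i=2\varepsilon_i^2/m$, which gives $Q_i=2\kappa/(\mu(1-\eta))$. Apply Theorem 2 to each run. □

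This is consistent with the lower bound of Yue *et al.* (2023), in which the dimension is allowed to grow with $\kappa$.

## 5. A test problem

We report no numerical experiments. We give instead an example which shows that a positive power of $Q$ is needed in Theorem 2, even for quartic polynomials in two variables. For $0<\lambda\le1$ let

$$f(x)=p(x)+\lambda x^{(2)},\qquad p(x)=(\|x\|^2-1)^2,\qquad x=(x^{(1)},x^{(2)}),$$

and take $x_0=(1,0)$ and $\varepsilon=\lambda/2$. The level set $S$ lies in $\{0<\|x\|\le3/2\}$. We may take $\nu=1$, $H=23$ and $\Delta=2\lambda$, so $Q$ is a constant multiple of $1/\lambda$.

LEMMA 7  Consider a polygonal path from $x_0$ along which $f$ is nonincreasing. If it ends at a point with $\|\nabla f\|\le\varepsilon$, it has at least $\lambda^{-1/3}/34$ segments.

*Proof.* The component of $\nabla f(x)$ orthogonal to $x$ has norm $\lambda|x^{(1)}|/\|x\|$. At the end point we therefore have $|x^{(1)}|\le3/4$, and the path has length $\ell\ge1/4$. The total variation of $p=f-\lambda x^{(2)}$ along the path is at most $2\lambda+\lambda\ell\le9\lambda\ell$.

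On a segment of length $\ell_i$, the function $p$ is a monic quartic in arc length. By Chebyshev's extremal theorem its oscillation there is at least $\ell_i^4/64$. If there are $m$ segments, then

$$\frac{\ell^4}{64m^3}\le\sum_{i=1}^m\frac{\ell_i^4}{64}\le9\lambda\ell.$$

Hence $m\ge\ell\,(576\lambda)^{-1/3}\ge\lambda^{-1/3}/34$. □

Suppose that every search takes the smallest $\alpha\ge0$ satisfying (2.2). Then (2.1) also holds, and $f$ decreases along each segment. The Algorithm traces a path of the kind considered in Lemma 7, with at most two segments per iteration. For $\nu=1$ the exponent $1/2$ in Theorem 2 therefore cannot be replaced by any number below $1/3$.

We do not know the exact exponent between these two values. Nor do we know whether Theorem 2 remains true without the safeguard in Step 4, or with a constant threshold in place of (4.1).
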